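# When Does Belief Packing Reduce Branching? A Classification of POMDP Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

Online planners for partially observable Markov decision processes (POMDPs) often represent a belief by $N$ particles and create a child for each sampled observation. AdaOPS merges children within $L_1$ distance $\delta$, and bounds its tree size through a packing number. We determine which observation models, or sensors, make this merging effective in the worst case over particle sets. Taken over all observations, the packing number has three possible behaviors. It is bounded for every $\delta$, or between $N$ and a polynomial in $N$ for every $\delta<2$, or exponential in $N$ for some $\delta$. Two patterns in the likelihood matrix decide the case. With equally weighted particles and one sampled observation per particle, the expected number of retained branches is $o(N)$ for every $\delta$ exactly when the sensor's observation distributions are totally bounded in total variation. Otherwise it is linear for some $\delta$. The two counts can be far apart. For states in $[0,1]^k$ and standard Gaussian noise, the first is at least $N$, while the second is $\Theta_k((\log N)^{k/4}\delta^{-k})$ for small fixed $\delta$ and large $N$.

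## 1 Introduction

A POMDP agent acts on a belief about a hidden state. To plan online, it grows a tree of future beliefs, with a branch for each action and observation. When observations are continuous, the planner must decide how many of them to distinguish.

Adaptive Online Packing-guided Search (AdaOPS), due to Wu et al. [1], lets the beliefs make this decision. The children of an action node reweight the same $N$ particles, so they are easy to compare, and only a $\delta$-separated subset is kept. Wu et al. bound the tree size by $O((|\mathcal A|\min(N,P^\delta_{\max}))^D)$. Here $\mathcal A$ is the action set, $D$ is the depth, and $P^\delta_{\max}$ is the largest packing number of a set of one-step posteriors. They note that $P^\delta_{\max}$ is finite for finite state spaces and may be infinite for continuous ones, where packing nevertheless works well in their experiments.

This suggests a question: **for which sensors does packing save anything as $N$ grows?** We answer it for every sensor with a likelihood function, in the worst case over particle sets.

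First, we classify the packing number over all observations (Theorem 1). Up to an arbitrarily small change of $\delta$, it is either bounded or eventually at least $N$. Gaussian noise falls on the wrong side of this divide, even for states in a unit interval.

Second, we study the branches that the algorithm retains from its samples. For equal weights, their expected number is sublinear for every $\delta$ exactly when the sensor is compact in total variation (Theorem 2). We also find sharp worst-case rates for Gaussian noise on a cube and for the class of Lipschitz sensors (Theorems 3 and 4). The Gaussian rate is polylogarithmic, so packing can remove almost all branches even when $P^\delta_{\max}=\infty$.

## 2 Background

### 2.1 Sibling Beliefs

Fix an action. Its *sensor* is a family of probability densities $Z(\cdot\mid s)$, $s\in\mathcal S$, with respect to a $\sigma$-finite measure on the observation space $\mathcal O$. We assume that $Z$ is jointly measurable and finite everywhere.

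Let $b=\{(w_i,s_i)\}_{i\in[N]}$ be the particle belief after the transition. States may repeat. An observation $o$ gives the probability vector

$$b_o(i)=\frac{w_iZ(o\mid s_i)}{\sum_jw_jZ(o\mid s_j)},$$

provided the denominator is positive. These vectors are the *siblings* of $b$, and $Y(b)$ denotes the set of them.

### 2.2 Belief Packing

**Definition 1.** A set is *$\delta$-separated* if its distinct elements are at distance greater than $\delta$. The packing number $P^\delta(Y)$ is the largest size of a $\delta$-separated subset of $Y$. Distances between beliefs are in $L_1$, and $0<\delta<2$ throughout.

*Remark.* By comparison of volumes, a ball of radius $R$ in an $m$-dimensional normed space has $\delta$-packing number at most $(1+2R/\delta)^m$.

AdaOPS draws $o_i\sim Z(\cdot\mid s_i)$ independently for $i\in[N]$. It scans the resulting siblings and keeps each one that is farther than $\delta$ from all those already kept. The output is $\delta$-separated and lies within $\delta$ of every input. Hence, for any scanning order,

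$$P^{2\delta}(\{b_{o_i}\}_{i\in[N]})\le\#\text{kept}\le P^{\delta}(\{b_{o_i}\}_{i\in[N]}).\tag{1}$$

The lower bound also holds for any other rule that represents every sampled sibling within $\delta$.

### 2.3 Related Work

Covering numbers of reachable beliefs control the complexity of POMDP planning [2, 3], and have recently been used for offline learning and belief representation [4, 5]. Guarantees for particle planners use bounds on importance weights [6]. Merging outputs of a channel is well understood for a fixed finite input alphabet and mutual-information loss [7]. We know of no earlier characterization of the sensors whose siblings have a bounded packing number. The general bounds available are the volume bound $(1+2/\delta)^N$ and the number of sampled observations.

Theorem 1 is an analogue of the Sauer–Shelah lemma [8, 9] and its scale-sensitive versions [10, 11]. Those results concern uniformly bounded functions, whereas Bayes' rule can magnify arbitrarily small likelihoods. Lemma 1 adapts the splitting and square-root counting of Mendelson and Vershynin [11] to a multiplicative scale. For likelihoods with a zero–one pattern, our diagonals correspond to chain length, which Brakensiek and Guruswami [12] show governs weighted sparsification.

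The alternative between almost disjoint functions and uniformly integrable ones, used in Lemma 2 and Theorem 2, comes from the theory of $L_1$ spaces [13, 14]. The subsampling in Lemma 2 is a form of sensitivity sampling [15]. Theorem 2 is in the spirit of Schauder's theorem on compact adjoints. The upper bound in Theorem 3 uses Minty's parametrization of a monotone map [16].

## 3 Method

### 3.1 Two Measures of Branching

We measure the branching over all observations by

$$\Pi_\delta(N)=\sup\{P^\delta(Y(b)):b\text{ has }N\text{ particles}\}.$$

This function is nondecreasing in $N$. By the law of large numbers, any finite $\delta$-separated set of posteriors of an arbitrary prior is also $\delta$-separated for some particle approximation of that prior. Thus $\sup_N\Pi_\delta(N)$ is the packing number in the worst case over all priors. It bounds the contribution of the action to $P^\delta_{\max}$, with equality if the action leaves the state unchanged.

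We measure the branching of the algorithm by

$$B_\delta(N)=\sup_{s_1,\dots,s_N}\mathbb E[\#\text{kept}],\qquad w_1=\dots=w_N=1/N.$$

Equal weights occur at the root and after every resampling step. By (1), $B_\delta(N)\le\min(N,\Pi_\delta(N))$.

### 3.2 Two Obstructions

Siblings can be numerous because each singles out a different particle, or because each favors a different subset of particles.

**Definition 2** (Diagonals). A sensor has *large diagonals* if, for every $r$ and $\eta>0$, there are a belief $b$ on $r$ particles and observations $o_1,\dots,o_r$ with $b_{o_i}(i)\ge1-\eta$ for all $i$.

**Definition 3** (Cubes). Let $0<\theta\le1$. States $s_1,\dots,s_n$ form a *$\theta$-cube* if there are weights $w_i>0$ with the following property. For every $I\subseteq[n]$, some observation $o$ and some $\lambda>0$ satisfy

$$\lambda w_iZ(o\mid s_i)\in[1,3]\quad(i\in I),\qquad\lambda w_iZ(o\mid s_i)\le e^{-\theta}\quad(i\notin I).$$

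Let $n(\theta)$ be the supremum of the sizes of $\theta$-cubes. The sensor has *large cubes* if $n(\theta)=\infty$ for some $\theta$.

Both definitions concern finite submatrices of $Z$, up to rescaling rows and columns. The algorithm's count is governed by a different property.

**Definition 4.** A sensor is *compact* if $\{Z(\cdot\mid s):s\in\mathcal S\}$ is totally bounded in $L_1(\mathcal O)$.

## 4 Theoretical Analysis

This section states the results. The proofs are in the appendix. We begin with the effect of excluding each obstruction.

**Lemma 1.** If $n(\delta/200)<\infty$, then

$$\Pi_\delta(N)\le\Big(1+\frac{200N}{\delta}\log\frac{4N}{\delta}\Big)^{2n(\delta/200)}.\tag{2}$$

**Lemma 2.** Suppose the sensor does not have large diagonals, and let $0<\delta'<\delta$. If $\Pi_\delta$ is unbounded, then $\Pi_{\delta'}(N)\ge e^{cN}$ for some $c>0$ and all large $N$.

With neither obstruction present, unbounded growth would have to be both polynomial and exponential. This gives the classification.

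**Theorem 1.** Every sensor falls into exactly one of the following cases.

1. It has neither large diagonals nor large cubes. Then $\Pi_\delta$ is bounded for every $\delta$.
2. It has large diagonals but not large cubes. Then, for every $\delta$ and $N$, $\Pi_\delta(N)\ge N$ and (2) holds.
3. It has large cubes. Then $\Pi_\delta(N)\ge\lfloor e^{N/64}\rfloor$ for some $\delta$ and every $N$.

Moreover, for any $0<\delta'<\delta$, either $\Pi_\delta$ is bounded or $\Pi_{\delta'}(N)\ge N$ for all large $N$.

The last assertion shows that the bound $\min(N,\Pi_\delta(N))$ has no intermediate regime, up to a change of $\delta$. The algorithm itself does have one.

**Theorem 2.**

(a) If $m$ balls of radius $\epsilon$ in $L_1(\mathcal O)$ cover $\{Z(\cdot\mid s)\}_{s\in\mathcal S}$, then

$$B_\delta(N)\le(1+4/\delta)^m+8\epsilon N/\delta.\tag{3}$$

In particular, a compact sensor has $B_\delta(N)=o(N)$ for every $\delta$.

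(b) If the sensor is not compact, there are $c,\delta_0>0$ with $B_\delta(N)\ge cN$ for all $\delta\le\delta_0$ and all $N$.

(c) Suppose $\mathcal O$ is a topological space, its nonempty open sets have positive measure, and each $Z(\cdot\mid s)$ is continuous. Then $B_\delta$ is bounded for every $\delta$ if and only if the sensor is in case 1 of Theorem 1.

Part (c) includes countable observation spaces with counting measure. We next give two sharp rates in the intermediate regime.

**Theorem 3.** Suppose $Z(\cdot\mid s)=\mathcal N(h(s),\sigma^2I_k)$, where $\|h(s)\|_2\le\rho\sigma$ for all $s$ and $\rho>0$. For any $N$ particles with any weights,

$$\mathbb E[\#\text{kept}]\le\beta_N:=1+\Big(1+\frac{2\sqrt{\rho R_N}}{\delta}\Big)^k,\qquad R_N=\rho+\sqrt k+\sqrt{2\log N}.\tag{4}$$

For $\mathcal S=[0,1]^k$, $h(s)=s$ and $\sigma=1$, this order is attained. There is an absolute constant $\delta_0>0$ such that

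$$B_\delta(N)=\Theta_k\big((\log N)^{k/4}\delta^{-k}\big)\qquad\text{for }\delta\le\delta_0\text{ and }N\ge N_0(k,\delta).$$

Suppose every action has a sensor as in (4), with the same $k$ and $\rho$, and every node holds at most $N$ particles. Each expansion draws fresh observations, so it creates at most $|\mathcal A|\beta_N$ children in conditional expectation. AdaOPS therefore builds at most $(|\mathcal A|\beta_N)^D$ belief nodes at depth $D$ in expectation, for any dynamics and any resampling rule. When $P^\delta_{\max}=\infty$, the bound of [1] is $(|\mathcal A|N)^D$.

Lipschitz continuity in the state guarantees much less.

**Theorem 4.** Fix $d\ge1$ and $\delta<1/16$. Consider all sensors on $\mathcal S=[0,1]^d$ with $\|Z(\cdot\mid s)-Z(\cdot\mid s')\|_1\le\|s-s'\|_\infty$. The supremum of $B_\delta(N)$ over these sensors is $\Theta_{d,\delta}(N/(\log N)^{1/d})$ as $N\to\infty$.

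## 5 Examples

For additive noise, the criteria are easy to check.

**Proposition 1.** Let $\mathcal S\subseteq\mathbb R^k$, $\mathcal O=\mathbb R^k$ and $Z(o\mid s)=f(o-s)$ for a density $f$.

(a) The sensor is compact if and only if $\mathcal S$ is bounded.

(b) If $\mathcal S$ is bounded and $\log f$ is finite and Lipschitz on $\mathbb R^k$, the sensor is in case 1.

(c) If $\mathcal S$ has nonempty interior and $f$ is log-concave, but $\log f$ is not a finite Lipschitz function, the sensor has large diagonals.

Thus log-concave noise on a cube has bounded packing numbers exactly when its log-density is Lipschitz.

Table 1: Worst-case growth in $N$, for small fixed $\delta$.

| Sensor | $\Pi_\delta(N)$ | $B_\delta(N)$ |
|---|---|---|
| Laplace, logistic or Student noise on $[0,1]^k$ | bounded | bounded |
| Standard Gaussian noise on $[0,1]^k$ | at least $N$, polynomial | $\Theta((\log N)^{k/4})$ |
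| Standard Gaussian noise on $\mathbb R^k$ | at least $N$, polynomial | $\Theta(N)$ |
| Binary digits | exponential | $\Theta(N)$ |

**Gaussian noise.** Here $n(\theta)\le k+1$, so the sensor is in case 2. Indeed, $\log(\lambda Z(o\mid s))+\|s\|_2^2/2$ is affine in $s$. Any $k+2$ states admit a nonzero affine dependency $(a_i)$. If they formed a cube, the affine functions for $I=\{i:a_i>0\}$ and for its complement would have a difference $g$ with $\sum_ia_ig(s_i)>0$. This is impossible.

**Binary digits.** Let $\mathcal S=\mathbb N$ and $\mathcal O=[0,1)$, and let $Z(o\mid s)$ be $1/2$ plus the $s$-th binary digit of $o$. Every finite set of states is a $1$-cube. The observation distributions are pairwise at distance $1/2$, so the sensor is not compact.

## 6 Discussion

The packing number over all observations and the number of retained branches depend on different features of a sensor. The former sees arbitrarily improbable observations, and Gaussian tails are enough to make it unbounded. For equal weights, the latter is sublinear whenever finitely many states approximate all observation distributions at each accuracy.

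The lower bounds are worst cases over particle positions, which particular dynamics may never produce. They apply to merging by $L_1$ distance, and do not restrict planners that use the reward to merge branches. Theorems 2 and 4 assume equal weights. We have not tried to optimize the exponent in (2).

# Appendix

## A The Packing Number

### A.1 Proof of Lemma 1

Fix a belief on $N$ particles. Set

$$\theta=\delta/200,\qquad\tau=\delta/(4N),\qquad W=\lceil1/\theta\rceil,\qquad L=\theta^{-1}\log(1/\tau).$$

For a sibling $p$, let $X_p(i)=\max(p(i),\tau)$. Define its *level* at $i$ by $\ell_p(i)=\lfloor\theta^{-1}\log(X_p(i)/\tau)\rfloor$, an integer in $[0,L]$.

**Step 1: finding a cut.** Let $Q$ be a $\delta$-separated set of at least two siblings, and draw $p$ uniformly from $Q$. For a coordinate $i$ and an integer $t$, let $p_-,p_0,p_+$ be the probabilities that $\ell_p(i)$ is below, equal to, and above $t$. Call $(i,t)$ a *cut* if

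$$p_-\ge\theta,\qquad p_+>0,\qquad p_0\le\tfrac12\min(p_-,p_+).$$

We show that a cut exists. Suppose not. Fix $i$, write $\ell=\ell_p(i)$ and $X=X_p(i)$, and let $m$ be an integer median of $\ell$.

For $t>m$ we have $p_-\ge1/2\ge p_+$. Since there is no cut, $p_+\le\frac23(p_0+p_+)$. For $t<m$ we have $p_+\ge1/2\ge p_-$, so either $p_-<\theta$ or $p_-\le\frac23(p_0+p_-)$. Induction gives, for $j\ge0$,

$$\Pr(\ell\ge m+j)\le(2/3)^j,\qquad\Pr(\ell\le m-j)\le\theta+(2/3)^j.$$

Put $M=\tau e^{\theta m}$. As $\theta\le1/100$,

$$\mathbb E(X-M)_+\le M\sum_{j\ge0}e^{\theta j}(e^\theta-1)(2/3)^j\le4\theta M,$$

$$\mathbb E(M-X)_+\le M\sum_{j\ge1}e^{-\theta(j-1)}(1-e^{-\theta})\big(\theta+(2/3)^j\big)\le3\theta M.$$

Also $M\le2\,\mathbb EX$. For an independent copy $p'$ of $p$, we obtain $\mathbb E|X_p(i)-X_{p'}(i)|\le28\theta\,\mathbb EX_p(i)$. Summing over $i$ and removing the floor $\tau$ yields

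$$\mathbb E\|p-p'\|_1\le28\theta(1+N\tau)+N\tau\le42\theta+\delta/4<\delta/2.$$

But $p\ne p'$ with probability at least $1/2$, so this expectation is at least $\delta/2$. Hence a cut exists.

**Step 2: splitting the siblings.** Take a cut $(i,t)$. Let $Q_0$ contain the siblings whose level at $i$ is below $t$. Discard level $t$. Among the levels above $t$, discard the residue class modulo $W$ of least probability.

The remaining upper levels form runs of at most $W-1$ consecutive integers. Let $Q_1,\dots,Q_h$ be the nonempty classes of siblings given by these runs, in increasing order, and let $v_j$ be the first level in the run of $Q_j$. For $j\ge1$, levels in $Q_j$ lie in $[v_j,v_j+W-2]$, and levels in all earlier classes are at most $v_j-2$.

The upper classes have total probability $p_+'\ge(1-\theta)p_+>0$. The discarded probability is at most

$$p_0+\theta p_+\le\tfrac32\sqrt{p_-p_+}\le2\sqrt{p_-p_+'}.$$

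Consequently $(\sqrt{p_-}+\sqrt{p_+'})^2\ge1$, and

$$\sum_{j=0}^h\sqrt{|Q_j|}\ge\sqrt{|Q|}.\tag{5}$$

**Step 3: counting patterns.** A *pattern* is a set $J\subseteq[N]$ together with integers $u_l\in[1,L]$ for $l\in J$. A family of siblings *shatters* it if, for each $I\subseteq J$, some member $p$ satisfies

$$u_l\le\ell_p(l)\le u_l+W-2\quad(l\in I),\qquad\ell_p(l)\le u_l-2\quad(l\in J\setminus I).$$

We claim that every nonempty $\delta$-separated family $Q$ shatters at least $\sqrt{|Q|}$ patterns. A singleton shatters the empty pattern. For larger $Q$, use Step 2 and induction.

Suppose a pattern is shattered by exactly the classes $j_1<\dots<j_r$. Then $Q$ shatters it. If $r\ge2$, the pattern does not involve $i$, because two ordered classes cannot both have levels on each side of one threshold. For $a=2,\dots,r$, extend the pattern by adding $i$ with $u_i=v_{j_a}$. This extension is shattered by $Q_{j_1}\cup Q_{j_a}$, and by no single class.

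All the extensions obtained in this way are distinct. A pattern shattered by $r$ classes thus accounts for $r$ patterns shattered by $Q$. The claim follows from (5).

Finally, a shattered pattern gives a $\theta$-cube. For $l\in I$, the ratio $p(l)/(\tau e^{\theta u_l})$ lies in $[1,e]$, and for $l\in J\setminus I$ it is at most $e^{-\theta}$. Use the weights $w_l/(\tau e^{\theta u_l})$, and let $\lambda$ be the reciprocal of the Bayes denominator. Therefore $|J|\le n(\theta)$. There are at most $(1+NL)^{n(\theta)}$ patterns of this size, which proves (2). ∎

### A.2 Proof of Lemma 2

Choose $r$ and $\eta\in(0,1)$ for which Definition 2 fails. Put

$$\epsilon=(\delta-\delta')/23,\qquad T=r^2/(\epsilon\eta),\qquad\Lambda=rT^r/\eta,\qquad M=r\Lambda.$$

**Step 1: domination.** We show that every particle belief $b$ admits a probability vector $\mu$ with

$$b_o\{i:b_o(i)>M\mu(i)\}\le\epsilon\quad\text{for every sibling }b_o.\tag{6}$$

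Start with $\nu_0=0$. At stage $j$, choose, if possible, an observation $o_j$ for which

$$A_j=\{i:b_{o_j}(i)>\Lambda\nu_{j-1}(i)\}\quad\text{satisfies}\quad b_{o_j}(A_j)>\epsilon.$$

Set $\nu_j=\nu_{j-1}+b_{o_j}$. The first stage always succeeds. If the process stops after $j<r$ choices, then $\mu=\nu_j/j$ satisfies (6).

Suppose it makes $r$ choices. Since $\nu_r(A_j)\le r$, some $i_j\in A_j$ has $\nu_r(i_j)\le(r/\epsilon)b_{o_j}(i_j)$. The ratios $m_{lj}=b_{o_l}(i_j)/b_{o_j}(i_j)$ then satisfy

$$m_{jj}=1,\qquad m_{lj}\le1/\Lambda\quad(l<j),\qquad m_{lj}\le r/\epsilon\quad(l>j).$$

Form a new belief on $s_{i_1},\dots,s_{i_r}$, with weights proportional to $T^jw_{i_j}/b_{o_j}(i_j)$. Given $o_l$, the posterior weight of particle $j$ relative to particle $l$ is $T^{j-l}m_{lj}$. For $j\ne l$, this is at most $\max(r/(\epsilon T),T^r/\Lambda)=\eta/r$. Particle $l$ therefore has posterior weight at least $1-\eta$, contrary to the choice of $r$ and $\eta$. This proves (6).

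**Step 2: subsampling.** Given a large $N$, let $P=\lfloor\frac13\exp(N\epsilon^2/M^2)\rfloor$. Since $\Pi_\delta$ is unbounded, some belief $b$ has $P$ siblings that are $\delta$-separated. Take $\mu$ from (6). On its support, define $g_o=b_o/\mu$ and $h_o=g_o\mathbf 1\{g_o\le M\}$. Then $\|b_o-h_o\mu\|_1\le\epsilon$.

Draw $i_1,\dots,i_N$ independently from $\mu$, and give these particles weights proportional to $w_{i_l}/\mu(i_l)$. Define

$$G_o=(g_o(i_l)/N)_{l\in[N]},\qquad H_o=(h_o(i_l)/N)_{l\in[N]}.$$

The new sibling for $o$ is $G_o/\|G_o\|_1$.

For the $P$ chosen observations, each $\|H_o\|_1$ and each $\|H_o-H_{o'}\|_1$ is an average of independent variables in $[0,M]$. By Hoeffding's inequality, all are within $\epsilon$ of their means, except with probability at most $2P^2e^{-2N\epsilon^2/M^2}\le2/9$.

Also $\mathbb E\|G_o-H_o\|_1\le\epsilon$. Applying Markov's inequality twice shows that, with probability at least $1/2$, at least $P/2$ of these observations satisfy $\|G_o-H_o\|_1\le4\epsilon$. Fix a sample for which both events occur.

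For these observations, $|\|G_o\|_1-1|\le6\epsilon<1$. The new sibling is therefore defined and lies within $10\epsilon$ of $H_o$. Moreover, $\|H_o-H_{o'}\|_1>\delta-3\epsilon$. The new siblings are thus $(\delta-23\epsilon)$-separated, and $\Pi_{\delta'}(N)\ge P/2$. ∎

### A.3 Proof of Theorem 1

Large diagonals give $N$ siblings at pairwise distance at least $2-4\eta$, for every $\eta>0$. Hence $\Pi_\delta(N)\ge N$. Together with Lemma 1, this proves case 2. Together with Lemma 2, it proves the final assertion.

In case 1, an unbounded $\Pi_\delta$ would make $\Pi_{\delta/2}$ exponential by Lemma 2, contradicting Lemma 1.

In case 3, take a $\theta$-cube of size $N$, with its weights normalized. Two independent uniform subsets of $[N]$ have $|I\setminus I'|<N/8$ with probability at most $e^{-N/32}$. A union bound gives $\lfloor e^{N/64}\rfloor$ subsets with $|I\setminus I'|\ge N/8$ for all ordered pairs of distinct members.

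Let $u_I=(\lambda w_iZ(o\mid s_i))_i$ be the vector supplied by Definition 3. Order a pair so that $\|u_I\|_1\le\|u_{I'}\|_1$. For $i\in I\setminus I'$,

$$\frac{u_I(i)}{\|u_I\|_1}-\frac{u_{I'}(i)}{\|u_{I'}\|_1}\ge\frac{1-e^{-\theta}}{3N}\ge\frac{\theta}{6N}.$$

The distance between probability vectors is twice the sum of their positive differences. These siblings are therefore at distance at least $\theta/24$. Take $\delta=\theta/25$. ∎

## B The Retained Branches

### B.1 Proof of Theorem 2

**Part (a).** Partition the particles into at most $m$ groups, using the covering balls. Let $\bar Z_j$ be the average observation density in the group of particle $j$. Then $\|Z(\cdot\mid s_j)-\bar Z_j\|_1\le2\epsilon$. Define

$$\bar b_o(j)=\frac{\bar Z_j(o)}{\sum_lZ(o\mid s_l)}.$$

These probability vectors are constant on groups, so they lie in a space of dimension at most $m$. The sum of the sampling densities cancels the denominator:

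$$\sum_i\mathbb E\|b_{o_i}-\bar b_{o_i}\|_1=\sum_j\|Z(\cdot\mid s_j)-\bar Z_j\|_1\le2\epsilon N.$$

In expectation, at most $8\epsilon N/\delta$ samples have error greater than $\delta/4$. The other kept samples have $(\delta/2)$-separated vectors $\bar b_{o_i}$, so there are at most $(1+4/\delta)^m$ of them. This proves (3). For a compact sensor, let $N\to\infty$ and then $\epsilon\to0$.

**Part (b).** For a finitely supported prior $\pi$, write

$$p(o)=\sum_s\pi(s)Z(o\mid s),\qquad g_o(s)=Z(o\mid s)/p(o).$$

Under the joint law of $(s,o)$, $g_o$ is the posterior density with respect to $\pi$. We will draw $N$ independent pairs $(s_i,o_i)$ from this law. A lower bound averaged over the states is a lower bound on $B_\delta(N)$. Since $B_\delta(N)\ge1$, it suffices to treat large $N$.

*Case 1: there is $\kappa>0$ such that, for every $L$, some finitely supported prior has $\Pr(g_o(s)>L)\ge\kappa$.*

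Take $L=8N$. Conditionally on $(s_i,o_i)$, the sum $\sum_{j\ne i}g_{o_i}(s_j)$ has mean $N-1$. It is therefore at most $2N$ with conditional probability at least $1/2$. Hence $b_{o_i}(i)>4/5$ with probability at least $\kappa/2$. The siblings with this property are pairwise farther apart than $1$. By (1), $B_\delta(N)\ge\kappa N/2$ for $\delta\le1/2$.

*Case 2: for every $\epsilon>0$ there is $L$ such that $\Pr(g_o(s)>L)\le\epsilon$ for every finitely supported prior.*

Noncompactness gives $\epsilon_0\in(0,1]$ and infinitely many states whose observation densities are $\epsilon_0$-separated. Put $a=\epsilon_0/24$ and $\xi=a/22$. Choose $L$ for $\epsilon=\xi^2$. These constants do not depend on $N$. Let $\pi$ be uniform on more than $2(1+5/\epsilon_0)^N$ of those states.

We first prove the following claim. Given any at most $N$ observations $o_j$ with $p(o_j)>0$, an independent $o\sim p$ satisfies

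$$\Pr\big(\|g_o-g_{o_j}\|_{L_1(\pi)}>a\text{ for all }j\big)\ge a.\tag{7}$$

Otherwise, let $j(o)$ index a nearest $g_{o_j}$. Since all distances are at most $2$,

$$\mathbb E_{s\sim\pi}\int|Z(o\mid s)-g_{o_{j(o)}}(s)p(o)|\,do=\mathbb E_{o\sim p}\|g_o-g_{o_{j(o)}}\|_{L_1(\pi)}\le3a=\epsilon_0/8.$$

At least half of the states then have an observation density within $\epsilon_0/4$ of the span of the functions $p(o)\mathbf 1\{j(o)=j\}$. This span has dimension at most $N$. The approximants are $(\epsilon_0/2)$-separated and have norm at most $5/4$, so there are at most $(1+5/\epsilon_0)^N$ of them. This contradicts the choice of $\pi$ and proves (7).

Now draw the pairs $(s_i,o_i)$. Call $i$ *new* if $\|g_{o_i}-g_{o_j}\|_{L_1(\pi)}>a$ for every $j<i$. By (7), each index is new with probability at least $a$.

It remains to transfer these distances to the particles. Set $h_o=g_o\mathbf 1\{g_o\le L\}$ and

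$$G_i=(g_{o_i}(s_j)/N)_j,\qquad H_i=(h_{o_i}(s_j)/N)_j,$$

so that $b_{o_i}=G_i/\|G_i\|_1$. Call $i$ *regular* if

$$g_{o_i}(s_i)\le L,\qquad\|g_{o_i}-h_{o_i}\|_{L_1(\pi)}\le\xi,\qquad\sum_{j\ne i}(G_i-H_i)(j)\le\xi.$$

The last two quantities have expectation at most $\Pr(g_o(s)>L)\le\xi^2$. Thus $i$ fails to be regular with probability at most $3\xi$.

Conditionally on the pairs with indices $i$ and $i'$, the other states are independent draws from $\pi$. The two exceptional coordinates affect the following averages by at most $2L/N$. Hoeffding's inequality and a union bound show that, with probability $1-o(1)$, for all $i,i'$,

$$\big|\|H_i\|_1-\|h_{o_i}\|_{L_1(\pi)}\big|\le\xi,\qquad\big|\|H_i-H_{i'}\|_1-\|h_{o_i}-h_{o_{i'}}\|_{L_1(\pi)}\big|\le\xi.$$

On this event, a regular index has $|\|G_i\|_1-1|\le3\xi$ and $\|b_{o_i}-H_i\|_1\le4\xi$. Two indices that are both new and regular therefore satisfy

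$$\|b_{o_i}-b_{o_{i'}}\|_1>a-3\xi-8\xi=a/2.$$

By (1), $B_\delta(N)\ge(a-3\xi-o(1))N$ for all $\delta\le a/4$.

**Part (c).** Case 1 of Theorem 1 implies boundedness because $B_\delta\le\Pi_\delta$.

Conversely, suppose a belief has $P$ siblings that are $2\delta$-separated. By continuity, we may take its weights to be positive rationals. We may also choose open neighborhoods of the $P$ observations so that any selection of one point from each still gives $2\delta$-separated siblings. Each neighborhood has positive probability under some particle.

Repeat the particles in proportion to their weights. This produces equal weights and preserves sibling distances. As the number of copies grows, all $P$ neighborhoods are sampled with probability tending to one. By (1), $\sup_NB_\delta(N)\ge\sup_N\Pi_{2\delta}(N)$. Apply Theorem 1. ∎

### B.2 Proof of Theorem 3

**Upper bound.** Rescale so that $\sigma=1$, and put $x_i=h(s_i)$. Then $b_o(i)\propto w_i'e^{\langle o,x_i\rangle}$, where $w_i'$ does not depend on $o$. Let $m(o)=\sum_ib_o(i)x_i$, which has norm at most $\rho$. Pinsker's inequality gives

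$$\|b_o-b_{o'}\|_1^2\le\mathrm{KL}(b_o\|b_{o'})+\mathrm{KL}(b_{o'}\|b_o)=\langle o-o',m(o)-m(o')\rangle.$$

Define $\Phi(o)=o/R_N+m(o)/\rho$. Since $\|u+v\|_2^2\ge4\langle u,v\rangle$, siblings farther apart than $\delta$ satisfy

$$\|\Phi(o)-\Phi(o')\|_2>2\delta/\sqrt{\rho R_N}.$$

If $\|o\|_2\le R_N$, then $\|\Phi(o)\|_2\le2$. The volume bound allows at most $(1+2\sqrt{\rho R_N}/\delta)^k$ kept observations in this range.

A standard Gaussian vector has norm above $\sqrt k+t$ with probability at most $e^{-t^2/2}$. Thus at most one of the $N$ observations lies outside the range in expectation. This proves (4).

**Lower bound.** Let $J=\lfloor(\log N/(4k))^{1/4}\rfloor$. On the grid $\{0,1/J,\dots,1\}^k$, define

$$\pi(x)\propto\exp\big(\|x\|_2^2/2-J^2\|x\|_2^2/2\big).$$

In the coordinates $y=Jx$, the posterior $\pi_o$ is a product of the distributions

$$q_u(y)\propto e^{-(y-u)^2/2},\quad y\in\{0,\dots,J\},$$

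with $u=o_l/J$ in coordinate $l$.

Let $0\le u<u'\le J$ and $j=\lfloor u\rfloor$. The function $F(v)=q_v\{y>j\}$ satisfies

$$F'(v)=\sum_{y>j\ge y'}(y-y')q_v(y)q_v(y')\ge q_v(j)q_v(j+1).$$

The normalizer of $q_v$ is at most $4$, so $F'(v)\ge c_0:=e^{-5/2}/16$ on $[j,j+2]$. Since $F$ is increasing, taking marginals gives

$$\|\pi_o-\pi_{o'}\|_1\ge2c_0\min(1,\|o-o'\|_\infty/J)\qquad\text{for }o,o'\in[0,J^2]^k.$$

Every grid point has $\pi(x)\ge e^{-kJ^2/2}(J+1)^{-k}$, which exceeds $1/N$ for large $N$. Round the numbers $N\pi(x)$ up or down to integers $n_x$ with sum $N$, and place $n_x$ particles at $x$. Then $n_x/(N\pi(x))\in[1/2,2]$.

Multiplying two probability vectors by a positive function $g$ and normalizing increases their distance by a factor of at most $2\max g/\min g$. Therefore, with $c_1=c_0/4$,

$$\|b_o-b_{o'}\|_1\ge c_1\min(1,\|o-o'\|_\infty/J).$$

Let $\delta\le c_1/3$ and $\ell=3\delta J/c_1\le J$. For large $N$, the set $[0,J^2]^k$ contains at least $(J^2/(4\ell))^k$ cubes of side $\ell$ at mutual $\ell_\infty$-distance at least $\ell$. Observations in different cubes give siblings at distance at least $3\delta$.

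On $[0,J^2]^k$, every sampling density is at least $(2\pi)^{-k/2}e^{-kJ^4/2}\ge(2\pi)^{-k/2}N^{-1/8}$. For $N\ge N_0(k,\delta)$, each cube is therefore sampled with probability at least $1/2$. By (1),

$$B_\delta(N)\ge\tfrac12\big(c_1J/(12\delta)\big)^k.$$

This matches (4) with $\rho=\sqrt k$. ∎

### B.3 Proof of Theorem 4

Divide $[0,1]^d$ into $m=K^d$ equal cells, with centers $z_1,\dots,z_m$. Applying (3) with $\epsilon=1/(2K)$ gives

$$B_\delta(N)\le(1+4/\delta)^{K^d}+4N/(\delta K).$$

Choose the largest $K$ for which the first term is at most $\sqrt N$. This proves the upper bound.

For the lower bound, take $K=\lceil(120\log N)^{1/d}\rceil$ and

$$\varphi_j(s)=\tfrac12\big(1/(2K)-\|s-z_j\|_\infty\big)_+.$$

In state $s$, with probability $\varphi_j(s)$, the sensor outputs a uniformly random subset of $[m]$ containing $j$. With the remaining probability it outputs a blank. Each $\varphi_j$ is $\frac12$-Lipschitz and vanishes outside the interior of its cell. Hence $\sum_j|\varphi_j(s)-\varphi_j(s')|\le\frac12\|s-s'\|_\infty$, and the sensor satisfies the Lipschitz condition.

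Spread the particles as evenly as possible over the centers. Each outputs a subset with probability $1/(4K)$. The sibling for a subset $I$ is uniform on the particles whose cells belong to $I$.

For two independently generated subsets, $|I\setminus I'|$ dominates a $\mathrm{Bin}(m-2,1/4)$ variable. By Hoeffding's inequality, it is below $m/8$ with probability at most $e^{-m/40}\le N^{-3}$. With probability at least $1-1/N$, no pair has this defect.

On that event, for $N\ge m$, each subset sibling puts mass at least $1/16$ on particles that any given other one excludes. Their pairwise distances are at least $1/8>2\delta$. By (1), $B_\delta(N)\ge N/(4K)-1$. ∎

## C Additive Noise

We prove Proposition 1.

**Part (a).** Translation is continuous in $L_1(\mathbb R^k)$, so a bounded set of translates is totally bounded. Conversely, $\|f(\cdot-s)-f(\cdot-s')\|_1\to2$ as $\|s-s'\|_2\to\infty$.

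**Part (b).** Fix $s_0\in\mathcal S$. The functions $s\mapsto\log f(o-s)-\log f(o-s_0)$ are uniformly bounded and uniformly Lipschitz on $\mathcal S$. By the Arzelà–Ascoli theorem, they are totally bounded in the supremum norm. If two are within $a$, their posteriors are within $e^{2a}-1$ for every prior. Thus every $\Pi_\delta$ is bounded, and Theorem 1 places the sensor in case 1.

**Part (c).** Fix $r\ge2$. For any unit vector $u$ and small $h>0$, the set $\mathcal S$ contains states $s_j=s_0+jhu$ for $j\in[r]$.

Suppose first that $V=-\log f$ is finite. As $V$ is convex and not Lipschitz, its directional derivatives are unbounded above in some signed coordinate direction $u$. Take $o=x+s_r$, where the derivative at $x$ is large. By convexity, all the finite ratios

$$\rho_j(o)=Z(o\mid s_{j+1})/Z(o\mid s_j),\qquad1\le j<r,$$

can be made arbitrarily large at once.

Given $T>1$, choose $o_1,\dots,o_r$ successively so that $\min_j\rho_j(o_{l+1})\ge T^2R_l$, where $R_l=\max_j\rho_j(o_l)$. Choose weights with $w_{j+1}/w_j=1/(TR_j)$. Under $o_l$, the ratio of posterior weight $j+1$ to posterior weight $j$ is at least $T$ for $j<l$, and at most $1/T$ for $j\ge l$. Hence $b_{o_l}(l)\to1$ as $T\to\infty$.

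Suppose instead that $f$ vanishes somewhere. The convex set $\{f>0\}$ has nonempty interior. Some line therefore meets it in an interval of positive length with a finite endpoint $z$. Let $u$ point outward along this line, take $h$ small, and put $o_l=z+s_l-hu/2$. Then $Z(o_l\mid s_j)>0$ exactly when $j\ge l$. Weights proportional to $T^{-j}$ again give $b_{o_l}(l)\to1$. In both cases the sensor has large diagonals. ∎
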